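# A Sharp Computational Threshold for Belief Net Error Bars with Incomplete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bars for a belief net response rest on its posterior mean and variance. Network doubling approximates these from complete data by handling two extra incomplete cases exactly. We determine how many incomplete cases a posterior can absorb, in the worst case, before it becomes intractable. The answer involves a load $\kappa$ that compares, for each network parameter, the cases that might use it with the cases known to use it. If $\kappa<1$, then on every discrete network the standard Gibbs sampler reaches the posterior in logarithmically many sweeps from any start. If $\kappa\le1$, then query means, query variances and the marginal likelihood can be approximated using polynomially many ordinary inferences. Under any fixed bound on $\kappa$ larger than 1, all three problems are NP-hard, even when only one binary variable is ever missing. As an application, we obtain nearly linear-time posterior sampling for bounded-degree networks with a small constant fraction of entries deleted at random.

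## 1 INTRODUCTION

We start with a small network. A condition $H$ is the parent of two binary tests $Y_1$ and $Y_2$, and all parameters have independent uniform priors. A complete patient record multiplies the posterior density by a product of three parameters, so the posterior remains a product of Dirichlet densities. A record with test results but no confirmed diagnosis multiplies it by

$$\sum_h\theta_h\,\theta_{y_1|h}\,\theta_{y_2|h}.\tag{1}$$

This factor ties three tables together. Enough such factors can give the posterior several modes, and an error bar computed near one mode may then be misleading.

Methods for error bars have largely avoided this difficulty. Van Allen *et al.* (2008) approximate the variance of a query $q(\Theta)$ by the delta method, assuming complete data. Hooper *et al.* (2009) gain accuracy by appending two incomplete cases to a complete data set and treating the pair exactly in a doubled network. Nakamura *et al.* (2026) compute exact variances of marginal probabilities on compiled circuits, again for independent blocks of parameters. The doubling construction extends to $k$ incomplete cases, but it raises the cost of inference to the $k$th power.

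We ask how large $k$ can be if the cost must stay polynomial. Suppose for now that each incomplete case lacks one value, and that this value enters $\Delta$ tables; in (1), $\Delta=3$. For a table entry $c$, let $n_c$ count the cases known to use $c$, and let $k_c$ count the other cases that might use it. Under uniform priors, the boundary is

$$k_c\le\frac{2}{\Delta-1}\,n_c\qquad\text{for every }c.\tag{2}$$

When (2) holds, posterior means and variances can be approximated using polynomially many inferences in the original network. When it holds with a constant margin, the usual Gibbs sampler needs only logarithmically many sweeps. If the constant 2 is replaced by any larger constant, then approximation is NP-hard for every $\Delta\ge2$. The positive results extend to arbitrary patterns of missing values.

Earlier approximations for incomplete data include sequential updating (Spiegelhalter and Lauritzen, 1990) and large-sample formulas for the marginal likelihood (Chickering and Heckerman, 1996). Ramoni and Sebastiani (1997) use counts similar to $k_c$ to bound parameter estimates. The sampler we analyze is due to Tanner and Wong (1987), and Liu *et al.* (1994) identified its rate with a squared maximal correlation. Sontag and Roy (2011) studied a single Dirichlet vector with linear likelihood factors. That posterior is log-concave for hyperparameters at least 1, and hard to sample for very small ones. Ascolani *et al.* (2024) prove entropy contraction for Gibbs samplers with jointly log-concave targets, an assumption that excludes discrete missing values. We know of no earlier matching upper and lower bounds on the amount of missing data.

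Our methods draw on work for spin systems, where Weitz (2006) and Sly (2010) established a computational threshold. Bauerschmidt and Bodineau (2019) analyze a discrete system by writing it as a log-concave mixture of product measures. We combine this idea with the Prékopa–Leindler argument of Bobkov and Ledoux (2000). Our reduction couples two-phase gadgets to encode a maximum cut, as do Sly (2010) and Galanis *et al.* (2024).

Section 2 defines the load. Section 3 bounds the curvature of the posterior and the effect of missing data on query variances. Section 4 proves rapid convergence below the threshold, and Section 5 proves hardness above it. Running times are collected in Section 6, and Section 7 discusses the scope of the results.

## 2 BACKGROUND

### 2.1 NETWORK AND DATA

The structure is known and all variables have finite domains. The *family* of variable $i$ consists of that variable and its parents. A *cell* $c$ of table $i$ is a joint value of this family, and $\theta_c$ is the corresponding conditional probability. Cells of a table with the same parent values form a *row*. The parameter space $\Omega$ is a product of open simplices, one for each row.

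The data set $\mathcal D$ has $m$ independent cases, each giving values for some of the variables. We assume that missingness is ignorable, so the likelihood of a case is the marginal probability of its observed values.

Within one case, join two missing variables if they lie in a common family. We call each connected component a *gap*, and we index the gaps of all cases by $j$. A gap *touches* table $i$ if it contains a member of family $i$. Let $I_j$ be the set of tables touched by gap $j$, and put $\Delta_j=|I_j|$. Two gaps from the same case never touch the same table.

An assignment $z_j$ to the variables in gap $j$ selects one cell $c_i(z_j)$ in each table $i\in I_j$. The gap *reaches* a cell if some assignment selects it. Let $C_j$ be the set of cells it reaches. The likelihood of a case has one factor $\theta_c$ for each fully observed family, and one factor

$$R_j(\theta)=\sum_{z_j}\prod_{i\in I_j}\theta_{c_i(z_j)}$$

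for each gap. We have $R_j\le1$ on $\Omega$, since the sum becomes 1 if we keep only the tables of the gap's own variables.

If $\Delta_j=1$, then the gap is a single childless variable and $R_j=1$. We discard such gaps, so $\Delta_j\ge2$ from now on. We assume that at least one gap remains.

### 2.2 POSTERIOR AND LOAD

The rows have independent Dirichlet priors with hyperparameters $\alpha_c$. Put

$$n_c=\alpha_c-1+\#\{\text{cases in which the family is fully observed and equals }c\}.$$

We assume that $n_c\ge0$ for every cell. Under uniform priors, $n_c$ is just the observed count. The posterior density $\pi(\theta)$ on $\Omega$ is proportional to $e^{L(\theta)}$, where

$$L(\theta)=\sum_c n_c\log\theta_c+\sum_j\log R_j(\theta).\tag{3}$$

We use (3) to define $L$ on the whole positive orthant.

Let $k_c$ be the number of gaps reaching $c$. Define weights $w_c$ and the *load* $\kappa$ by

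$$w_c=\sum_{j:\,c\in C_j}(\Delta_j-1),\qquad \kappa=\max_{c:\,w_c>0}\frac{w_c}{2n_c}.\tag{4}$$

The load is infinite if some reached cell has $n_c=0$. If every $\Delta_j$ equals $\Delta$, then $\kappa\le1$ is condition (2). In general, $\kappa\le1$ implies $k_c\le w_c\le2n_c$.

### 2.3 THE GIBBS SAMPLER

A *completion* $z$ assigns values to all gaps. Let $N_c(z)$ be the number of gaps that select $c$, so that $0\le N_c(z)\le k_c$. The joint posterior of the completion and the parameters is

$$\pi(z,\theta)\propto\prod_c\theta_c^{\,n_c+N_c(z)}.\tag{5}$$

We write $\pi_Z$ and $\pi_\Theta$ for its marginal laws. One *sweep* of the sampler has two steps.

- Draw $\theta$ given $z$. The rows are independent Dirichlet vectors.
- Draw $z$ given $\theta$. The gaps are independent, and each needs only ordinary inference in the original network.

The conditional law of $z$ makes sense for any positive vector $\theta$. Put $\bar N_c(\theta)=E\{N_c(Z)\mid\theta\}$. Differentiating (3) gives

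$$\theta_c\,\partial L/\partial\theta_c=n_c+\bar N_c(\theta).\tag{6}$$

For a row $a$, let $A_a=\sum_{c\in a}(n_c+1)$ and $N_a=\sum_{c\in a}N_c$. Integrating (5) shows that $\pi(z)$ is proportional to

$$\omega(z)=\frac{\prod_c(n_c+1)(n_c+2)\cdots(n_c+N_c)}{\prod_a A_a(A_a+1)\cdots(A_a+N_a-1)}.\tag{7}$$

Put $T=\sum_j\Delta_j$ and $\Lambda=m+\max_aA_a$. The numerator of (7) has $T$ factors, each at least 1. The denominator has $T$ factors, each at most $\Lambda$. Also $\sum_z\omega(z)\le1$, because this sum is the mean of $\prod_jR_j$ under Dirichlet rows with hyperparameters $n_c+1$. Hence

$$\log\{1/\pi(z)\}\le T\log\Lambda\qquad\text{for every }z.\tag{8}$$

### 2.4 TWO INEQUALITIES

We apply two classical results on the affine hull of $\Omega$; see Brascamp and Lieb (1976) and Bobkov and Ledoux (2000).

- *Prékopa–Leindler.* Let $0<t<1$, and let $f,g,h$ be nonnegative measurable functions. If $h((1-t)x+ty)\ge f(x)^{1-t}g(y)^t$ for all $x,y$, then $\int h\ge(\int f)^{1-t}(\int g)^t$.

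- *Brascamp–Lieb.* Suppose a density on an open convex set is proportional to $e^L$, where $L$ is smooth with negative definite Hessian. Then every smooth bounded $g$ satisfies
$$\operatorname{Var}(g)\le E\left\{\sup_{v\ne0}\frac{(\nabla g\cdot v)^2}{-\nabla^2L[v,v]}\right\}.$$

## 3 CURVATURE AND QUERY VARIANCES

Fix a positive vector $\theta$ and real numbers $u_c$. Write $\theta u$ for the vector with entries $\theta_cu_c$. With $Z$ drawn given $\theta$, put

$$U_{ji}=u_{c_i(Z_j)},\qquad S_j=\sum_{i\in I_j}U_{ji}.$$

The $S_j$ are independent, and their sum is $u\cdot N(Z)$.

By the range of a random variable we mean its maximum minus its minimum. The range of $U_{ji}$ is either zero or a difference $u_c-u_{c'}$ for two distinct reached cells of table $i$. Thus

$$\sum_{i\in I_j}\operatorname{range}(U_{ji})^2\le2\sum_{c\in C_j}u_c^2.\tag{9}$$

The Cauchy–Schwarz inequality and $\Delta_j\le2(\Delta_j-1)$ then give

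$$\sum_j\operatorname{range}(S_j)^2\le4\sum_cw_cu_c^2\le8\kappa\sum_cn_cu_c^2.\tag{10}$$

We next bound the curvature contributed by one gap. Since $R_j(\theta+t\theta u)/R_j(\theta)=E\prod_i(1+tU_{ji})$, we have

$$\nabla^2\log R_j[\theta u,\theta u]=\operatorname{Var}(S_j)-\sum_iE(U_{ji}^2).\tag{11}$$

Double the gap by drawing an independent replicate, marked with a prime. Then

$$\operatorname{Var}(S_j)=\tfrac12E\Big\{\sum_i(U_{ji}-U'_{ji})\Big\}^2\le\Delta_j\sum_i\operatorname{Var}(U_{ji}).$$

The last term in (11) absorbs one of these $\Delta_j$ copies of $\sum_i\operatorname{Var}(U_{ji})$. For the other copies we use (9) and the fact that a variance is at most a quarter of the squared range. This yields

$$\nabla^2\log R_j[\theta u,\theta u]\le\frac{\Delta_j-1}{2}\sum_{c\in C_j}u_c^2.$$

Summing over gaps gives at most $\frac12\sum_cw_cu_c^2$. The first term of (3) contributes $-\sum_cn_cu_c^2$. Hence

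$$\nabla^2L[\theta u,\theta u]\le-(1-\kappa)\sum_cn_cu_c^2,\tag{12}$$

which proves the following.

**Proposition 1.** *If $\kappa\le1$, then $L(\theta)-(1-\kappa)\sum_cn_c\log\theta_c$ is concave on the positive orthant. In particular, the posterior density is log-concave.*

This curvature limits how much missing data can widen an error bar. Let $\kappa<1$, and suppose first that every $n_c$ is positive. For a function $f$ of the completion, put $g(\theta)=E(f\mid\theta)$. Then $\nabla g\cdot\theta u=\operatorname{Cov}(f,u\cdot N\mid\theta)$. By (10) and (12),

$$\operatorname{Var}(u\cdot N\mid\theta)\le2\kappa\sum_cn_cu_c^2\le-\frac{2\kappa}{1-\kappa}\nabla^2L[\theta u,\theta u].$$

The Cauchy–Schwarz and Brascamp–Lieb inequalities now give

$$\operatorname{Var}(g)\le\frac{2\kappa}{1-\kappa}E\operatorname{Var}(f\mid\Theta)=\frac{2\kappa}{1-\kappa}\{\operatorname{Var}(f)-\operatorname{Var}(g)\}.$$

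Thus $\operatorname{Var}(g)\le\frac{2\kappa}{1+\kappa}\operatorname{Var}(f)$.

For a query $Q=q(\Theta)$, take $f=E(Q\mid Z)$. We have $\operatorname{Var}(f)=\operatorname{Cov}(Q,f)=\operatorname{Cov}(Q,g)$, so another use of Cauchy–Schwarz gives $\operatorname{Var}(f)\le\frac{2\kappa}{1+\kappa}\operatorname{Var}(Q)$. Substituting in $\operatorname{Var}(Q)=\operatorname{Var}(f)+E\operatorname{Var}(Q\mid Z)$ yields the next result. If some $n_c$ vanish, replace them by $\eta>0$ and let $\eta\to0$. The load is unchanged, and the joint posterior converges in total variation.

**Proposition 2.** *Let $\kappa<1$. For any query, let $\bar v=E[\operatorname{Var}\{q(\Theta)\mid\mathcal D,Z\}\mid\mathcal D]$ be its average variance over completed data sets. Then*

$$\bar v\le\operatorname{Var}\{q(\Theta)\mid\mathcal D\}\le\frac{1+\kappa}{1-\kappa}\,\bar v.$$

The variances averaged in $\bar v$ are the complete-data variances that the delta and doubling methods approximate.

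## 4 CONVERGENCE BELOW THE THRESHOLD

Assume $\kappa<1$, and put $\delta=1-\kappa$ and $t=\delta/36$. A spectral gap combined with (8) would give a number of sweeps proportional to $T$. To obtain a number proportional to $\log T$, we show that each sweep contracts the Kullback–Leibler divergence.

### 4.1 A BOUND FOR LARGE DISPLACEMENTS

Let $x$ and $y$ be positive vectors, and write $y_c=x_c(1+u_c)$. Let $\tilde N_c$ be any numbers in $[0,k_c]$. We claim that

$$L(y)-L(x)-\frac1t\sum_c(n_c+\tilde N_c)\log(1+tu_c)\le\frac3\delta\sum_c\frac{\{\tilde N_c-\bar N_c(x)\}^2}{n_c}.\tag{13}$$

A cell with $n_c=0$ has $k_c=0$ and does not appear on the left. We omit such cells from all sums in this section.

We first reduce to bounded displacements. By (6) and $k_c\le2n_c$, the derivative of the left side with respect to $u_c$ is

$$\frac{n_c+\bar N_c(y)}{1+u_c}-\frac{n_c+\tilde N_c}{1+tu_c}\le n_c\left(\frac3{1+u_c}-\frac1{1+tu_c}\right).$$

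This is negative for $u_c\ge3$, since $t\le1/36$. Replacing each $u_c$ by $\min(u_c,3)$ therefore cannot decrease the left side. The new vector $y$ may lie outside $\Omega$, but Proposition 1 covers the whole orthant.

Now assume $-1<u_c\le3$ for all $c$. The function in Proposition 1 lies below its tangent plane at $x$, so

$$L(y)-L(x)\le\sum_c\{n_c+\bar N_c(x)\}u_c-\delta\sum_cn_c\{u_c-\log(1+u_c)\}.$$

The ratio $\{u-\log(1+u)\}/u^2=\int_0^1s(1+su)^{-1}ds$ decreases in $u$ and exceeds $1/6$ at $u=3$. Also $t^{-1}\log(1+tu)\ge u-tu^2$, since $tu\ge-1/2$. Using $n_c+\tilde N_c\le3n_c$, we bound the left side of (13) by

$$\sum_c\Big[\{\bar N_c(x)-\tilde N_c\}u_c-\Big(\frac\delta6-3t\Big)n_cu_c^2\Big].$$

Here $\delta/6-3t=\delta/12$. Maximizing each quadratic proves (13).

### 4.2 ONE SWEEP

Let $\rho_Z$ be any distribution on completions. The first step of a sweep produces the joint law $\rho(z,\theta)=\rho_Z(z)\pi(\theta\mid z)$. Denote its parameter marginal by $\rho_\Theta$, with density $\rho(\theta)$. For $x\in\Omega$, put

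$$\tilde N_c(x)=E_\rho(N_c\mid\Theta=x),\qquad\xi_c(x)=\tilde N_c(x)-\bar N_c(x),\qquad\Phi(x)=\frac3\delta\sum_c\frac{\xi_c(x)^2}{n_c}.$$

Each density $\pi(\theta\mid z)$ is a constant times the product in (5). For $x,y\in\Omega$, Jensen's inequality and (13) therefore give

$$\begin{aligned}
\frac{\rho((1-t)x+ty)}{\rho(x)}&=E_\rho\Big\{\prod_c(1+tu_c)^{n_c+N_c}\,\Big|\,\Theta=x\Big\}\\
&\ge\prod_c(1+tu_c)^{n_c+\tilde N_c(x)}\\
&\ge\{\pi(y)/\pi(x)\}^t\,e^{-t\Phi(x)}.
\end{aligned}$$

This is the Prékopa–Leindler hypothesis with $h=\rho$, $g=\pi$ and

$$f=\rho\cdot(\rho e^{-\Phi}/\pi)^{t/(1-t)},$$

all extended by zero outside $\Omega$. Hence $\int f\le1$. Jensen's inequality gives $\log\int f\ge\frac t{1-t}E_\rho\{\log(\rho/\pi)-\Phi\}$, and so

$$\mathrm{KL}(\rho_\Theta\|\pi_\Theta)\le E_\rho\Phi(\Theta).\tag{14}$$

Let $K(x)$ be the divergence of $\rho(z\mid x)$ from $\pi(z\mid x)$. The gaps are independent under the latter law. Hoeffding's lemma and (10) show that, for every vector $v$,

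$$\log E_\pi\big[e^{v\cdot\{N-\bar N(x)\}}\mid x\big]\le\kappa\sum_cn_cv_c^2.$$

The variational formula for the divergence gives $K(x)\ge v\cdot\xi(x)-\kappa\sum_cn_cv_c^2$. Taking $v_c=\xi_c(x)/(2\kappa n_c)$ yields

$$\Phi(x)\le\frac{12\kappa}{\delta}K(x).\tag{15}$$

The two joint laws have the same conditional law of $\Theta$ given $Z$. Applying the chain rule in both orders, and then (14) and (15), we obtain

$$\mathrm{KL}(\rho_Z\|\pi_Z)=\mathrm{KL}(\rho_\Theta\|\pi_\Theta)+E_\rho K(\Theta)\ge\Big(1+\frac\delta{12\kappa}\Big)\mathrm{KL}(\rho_\Theta\|\pi_\Theta).$$

The second step of the sweep applies one Markov kernel to both laws, so it cannot increase the divergence. A full sweep thus multiplies the divergence by at most $12\kappa/(1+11\kappa)\le1-\delta/12$. Combining this with (8) and Pinsker's inequality proves our first main result.

**Theorem 1.** *Let $\kappa<1$, and start the Gibbs sampler at any completion. After $s\ge1$ sweeps, the laws of the parameters and of the completion each have divergence at most*

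$$\Big(\frac{12\kappa}{1+11\kappa}\Big)^s\,T\log\Lambda$$

*from their posterior laws. For $0<\varepsilon<1$, both are within total variation distance $\varepsilon$ of their posterior laws once*

$$s\ge\frac{12}{1-\kappa}\log\frac{T\log\Lambda}{\varepsilon^2}.$$

### 4.3 THE POSTERIOR MODE

Inequality (13) also controls the EM algorithm (Dempster *et al.*, 1977). Suppose every $n_c$ is positive. From $x\in\Omega$, EM moves to the point $x^+\in\Omega$ that maximizes $\sum_c\{n_c+\bar N_c(x)\}\log\theta_c$. For any $y\in\Omega$,

$$\begin{aligned}
L(x^+)-L(x)&\ge\sum_c\{n_c+\bar N_c(x)\}\log(x_c^+/x_c)\\
&\ge\sum_c\{n_c+\bar N_c(x)\}\log(1+tu_c)\\
&\ge t\{L(y)-L(x)\}.
\end{aligned}$$

The first line is Jensen's inequality. The second compares $x^+$ with $(1-t)x+ty$. The third is (13) with $\tilde N=\bar N(x)$.

**Proposition 3.** *If $\kappa<1$ and every $n_c$ is positive, then each EM iteration multiplies $\max_\Omega L-L(x)$ by at most $1-(1-\kappa)/36$.*

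## 5 HARDNESS ABOVE THE THRESHOLD

Fix $\Delta\ge2$ and $\kappa_0>1$, and put $\ell=\Delta-1$. We reduce from the maximum cut problem, which is NP-hard even for graphs of maximum degree three (Yannakakis, 1978). Constants in this section depend only on $\Delta$ and $\kappa_0$.

### 5.1 CONSTRUCTION

Choose positive integers $a$ and $b$ with $1<\ell b/(2a)<\kappa_0$. For a positive integer $g$, put

$$b_0=b/2,\qquad b_1=a+b_0,\qquad b_2=g+b_1.$$

Since $b_1/b_0=1+2a/b<\ell+1$, we can fix $g$ so large that

$$\ell\,\frac{b_1}{b_2}+\frac{b_1}{b_0}<\ell+1.\tag{16}$$

Take a graph on vertices $1,\dots,n$, with its edges oriented arbitrarily. By adding isolated vertices we may assume that $n$ is large. Some vertices $v$ may be *pinned* to values $h_v\in\{0,1\}$.

The network has two roots $U$ and $V$, each with domain $\{0,\dots,n\}$. A binary variable $H$ has parent $U$. Binary variables $Y_1,\dots,Y_\ell$ each have parents $H$ and $V$. All priors are uniform. Table 1 lists the data, where $M=n^C$ for an integer constant $C\ge7$ chosen below.

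**Table 1:** Cases used in the reduction. A question mark denotes a missing value.

| Listed for each | $U$ | $V$ | $H$ | Every $Y_i$ | Copies |
|---|---|---|---|---|---|
| vertex $v$ and $h\in\{0,1\}$ | $v$ | $v$ | $h$ | 1 | $aM$ |
| vertex $v$ and $h\in\{0,1\}$ | 0 | $v$ | $h$ | 0 | $gM$ |
| vertex $v$ | $v$ | $v$ | ? | 1 | $bM$ |
| edge $(v,w)$ | $v$ | $w$ | ? | 0 | $n^2$ |
| pinned vertex $v$ | $v$ | 0 | $h_v$ | 0 | $n^4$ |

Every gap touches $\Delta$ tables. A reached cell with $Y_i=0$ has $k_c\le n^3$ and $n_c=gM$. Every other reached cell has $k_c\le bM+n^3$ and $n_c\ge aM$. Hence $\kappa\le\kappa_0$ for large $n$.

For a vertex $v$, put

$$p_v=P(H=1\mid U=v,\Theta),\qquad\phi_{vih}=P(Y_i=1\mid H=h,V=v,\Theta).$$

Collect these parameters in $x_v\in[0,1]^{2\ell+1}$. No gap reaches any other row, so the other rows are independent Dirichlet vectors under the posterior. The posterior density of $(x_1,\dots,x_n)$ is proportional to

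$$\prod_v\psi(x_v)^M\prod_{\text{edges }(v,w)}B(x_v,x_w)^{n^2}\prod_{v\text{ pinned}}\{p_v^{h_v}(1-p_v)^{1-h_v}\}^{n^4},\tag{17}$$

where

$$\psi(x)=\{p(1-p)\}^a\Big\{\prod_{i,h}\phi_{ih}^a(1-\phi_{ih})^g\Big\}\Big\{p\prod_i\phi_{i1}+(1-p)\prod_i\phi_{i0}\Big\}^b,$$

$$B(x,x')=p\prod_i(1-\phi'_{i1})+(1-p)\prod_i(1-\phi'_{i0}).$$

### 5.2 TWO MODES FOR EACH VERTEX

The polynomial $\psi$ vanishes on the boundary of the cube. To find its maximizers, we apply the identity

$$\log(A+A')=\max_{0\le\nu\le1}\Big\{\nu\log\frac A\nu+(1-\nu)\log\frac{A'}{1-\nu}\Big\}$$

to its last factor. Write $b\nu=b_0+s$, where $|s|\le b_0$. For fixed $s$, the resulting expression has the unique maximizer

$$p=\frac{b_1+s}{2b_1},\qquad\phi_{i1}=\frac{b_1+s}{b_2+s},\qquad\phi_{i0}=\frac{b_1-s}{b_2-s}.\tag{18}$$

Put $\chi_\beta(s)=(\beta+s)\log(\beta+s)+(\beta-s)\log(\beta-s)$. Up to an additive constant, the value at (18) is the even function

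$$\Psi(s)=(\ell+1)\chi_{b_1}(s)-\ell\chi_{b_2}(s)-\chi_{b_0}(s).$$

For $0<s<b_0$, expanding the logarithms gives

$$\Psi'(s)=2\sum_{j=1,3,5,\dots}\frac{\gamma_j}{j}\Big(\frac s{b_1}\Big)^j,\qquad\gamma_j=\ell+1-\ell\Big(\frac{b_1}{b_2}\Big)^j-\Big(\frac{b_1}{b_0}\Big)^j.$$

As a function of real $j$, the coefficient $\gamma_j$ is concave and tends to $-\infty$. It is positive at $j=1$ by (16). It therefore changes sign exactly once on $[1,\infty)$, at some $j_0>1$.

Each term in the series for $s^{-j_0}\Psi'(s)$ is then nonincreasing in $s$, and the first is strictly decreasing. Moreover, $\Psi'$ is positive near 0 and tends to $-\infty$ at $b_0$. Thus $\Psi$ has exactly two maximizers $\pm s_*$, with $0<s_*<b_0$.

It follows that $\psi$ has exactly two maximizers $x^1$ and $x^0$, given by (18) with $s=s_*$ and $s=-s_*$. Exchanging the values of $H$ preserves $\psi$ and exchanges these two points. At $x^1$ we have $p=p_*>1/2$ and $\phi_{i1}>\phi_{i0}$. Using the coordinates of $x^1$,

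$$B(x^1,x^0)-B(x^1,x^1)=(2p_*-1)\Big\{\prod_i(1-\phi_{i0})-\prod_i(1-\phi_{i1})\Big\}>0.$$

By symmetry, $B(x^0,x^1)=B(x^1,x^0)$ and $B(x^0,x^0)=B(x^1,x^1)$. An edge thus favors opposite modes at its ends. Define the positive constants

$$\tau=\log\frac{B(x^1,x^0)}{B(x^1,x^1)},\qquad\tau'=\log\frac{p_*}{1-p_*}.$$

### 5.3 RECOVERING A MAXIMUM CUT

Let $\mu$ be the probability law with density proportional to $\psi^M$. Let $O_h$ be the ball of radius $n^{-6}$ about $x^h$. Symmetry gives $\mu(O_0)=\mu(O_1)$.

Since $\psi$ is a polynomial on a cube, the Łojasiewicz inequality (Bochnak *et al.*, 1998, Section 2.6) supplies constants $\lambda,\beta>0$ such that

$$\max\psi-\psi(x)\ge\lambda\operatorname{dist}(x,\{x^0,x^1\})^\beta.$$

Integration over a ball of radius $1/M$ about $x^1$ shows that $\int\psi^M$ is at least a constant times $M^{-2\ell-1}(\max\psi)^M$. As $\max\psi\le1$, we obtain

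$$1-\mu(O_0\cup O_1)\le O(M^{2\ell+1})\exp(-\lambda Mn^{-6\beta}).$$

Choose $C\ge6\beta+7$. The right side is then at most $e^{-n^6}$ for large $n$.

The product of the edge and pin factors in (17) is at most 1 everywhere. It is at least $e^{-O(n^5)}$ when every $x_v$ lies in $O_0\cup O_1$. With posterior probability $1-o(1)$, there is therefore a vector $\sigma\in\{0,1\}^n$ with $x_v\in O_{\sigma_v}$ for all $v$.

For fixed $\sigma$, the logarithm of this product varies by only $O(n^5\cdot n^{-6})$ over the corresponding balls. Up to a uniform factor $1+o(1)$, the posterior probability of $\sigma$ is thus proportional to

$$\exp\big[\,n^2\tau\operatorname{cut}(\sigma)+n^4\tau'\,\#\{v\text{ pinned}:\sigma_v=h_v\}\,\big].\tag{19}$$

Call $\sigma$ *optimal* if it has the largest cut among vectors that agree with the pins. Correcting a violated pin raises the exponent in (19) by at least $n^4\tau'-n^3\tau\ge n^2\tau$. Every nonoptimal vector therefore has exponent at least $n^2\tau$ below the maximum. There are only $2^n$ vectors, so $\sigma$ is optimal with probability $1-o(1)$.

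The query $p_v$ has posterior mean

$$E(p_v\mid\mathcal D)=\tfrac12+(p_*-\tfrac12)\{2P(\sigma_v=1\mid\mathcal D)-1\}+o(1).$$

Suppose we can estimate this mean within $(p_*-\frac12)/2$. Take an unpinned vertex $v$, and set $h_v=1$ if the estimate is at least $1/2$, and $h_v=0$ otherwise. Then $P(\sigma_v=h_v\mid\mathcal D)\ge1/4-o(1)$, so some optimal vector has $\sigma_v=h_v$. Pin $v$ to this value and repeat. Starting with no pins, we find a maximum cut after $n$ estimates.

Estimates of variances also suffice. Include an isolated vertex $w$ that is never pinned, and put $\phi=\phi_{w11}$. This parameter is independent of $p_v$. The product $p_v\phi$ is the query $P(H=1,Y_1=1\mid U=v,V=w,\Theta)$, and

$$\operatorname{Var}(p_v\phi)=E(\phi^2)\operatorname{Var}(p_v)+\operatorname{Var}(\phi)(Ep_v)^2.$$

The law of $\phi$ converges to an equal mixture of two distinct fixed values. Hence $E(\phi^2)$ and $\operatorname{Var}(\phi)$ tend to positive constants. Estimates of $\operatorname{Var}(p_v\phi)$ and $\operatorname{Var}(p_v)$ with a small enough constant error then determine $Ep_v$ to the required accuracy.

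Finally, append one complete case with $U=v$, $V=0$, $H=1$ and every $Y_i=0$. This does not raise the load. It multiplies the marginal likelihood $P(\mathcal D)$ by $E(p_v\mid\mathcal D)$ times known Dirichlet means. Estimates of marginal likelihoods with a small constant relative error therefore suffice as well.

### 5.4 BINARY NETWORKS

When $\Delta\ge3$, the large domains can be removed. Take a graph of maximum degree three. Give each vertex its own binary variables $U_v,V_v,H_v,Y_{v1},\dots,Y_{v\ell}$, connected as before. For each edge $e$, add binary variables $W_e\to G_e$, and make $G_e$ a parent of $H_v$ for both ends $v$ of $e$.

In each case, variables not mentioned are observed to be 0. Retain the vertex and pin cases of Table 1, reading $U=v$ as $U_v=1$ and $V=v$ as $V_v=1$. The parameter $p_v$ now refers to the row with $U_v=1$ and all adjacent $G_e=0$.

Replace the edge cases as follows. For $e=(v,w)$ and each $h\in\{0,1\}$, include $n^2$ cases in which $G_e$ is missing and

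$$W_e=U_v=U_w=1,\qquad H_v=h,\qquad H_w=1-h.$$

These gaps touch three tables. Besides the rows of $p_v$ and $p_w$, they reach three new rows: the row of $G_e$ with $W_e=1$, and one row each of $H_v$ and $H_w$ with $G_e=1$. For each cell in a new row, add $M$ complete cases that equal this cell on its family and are 0 elsewhere. The load is again at most $\kappa_0$ for large $n$.

Each new row contributes a factor $\{r(1-r)\}^M$, so the argument of Section 5.3 confines its parameter $r$ to within $n^{-6}$ of $1/2$. At this value, a pair of edge cases contributes

$$\tfrac14\{p_v(1-p_w)+\tfrac14\}\{(1-p_v)p_w+\tfrac14\}.$$

This expression is unchanged when both modes are flipped. It is larger for opposite modes than for equal modes, by $(2p_*-1)^2/16$. We therefore recover (19) with a new positive $\tau$, and the three reductions apply as before. Each query now conditions on the parents of its hypothesis variables. This completes the proof of our second main result.

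**Theorem 2.** *For every $\Delta\ge2$ and $\kappa_0>1$, there is an $\varepsilon_0>0$ such that the following problems are NP-hard under Turing reductions, for data with load at most $\kappa_0$:*

- *approximating the posterior mean of a query within $\varepsilon_0$;*
- *approximating the posterior variance of a query within $\varepsilon_0$;*
- *approximating the marginal likelihood within a factor $1+\varepsilon_0$.*

*This holds with uniform priors, at most one missing value per case, every $\Delta_j\le\Delta$, and queries that are products of at most two parameters. The network can be taken to have $\Delta+2$ variables, of which a single binary variable is ever missing. For $\Delta\ge3$, it can instead be taken to have binary variables and bounded degree.*

## 6 COMPUTATIONAL ISSUES

We count arithmetic operations and draws of uniform or gamma variates at unit cost. Let $d$ be the largest domain size. Suppose variable elimination within each gap creates factors on at most $r$ variables. A sweep then costs $d^r$ times a polynomial in the input size. By comparison, exact inference in a network replicated for $k$ incomplete cases can create factors with $d^{kr}$ entries.

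Theorem 1 excludes $\kappa=1$, but a small perturbation covers this value. Replace each $n_c$ by $(1+\eta)n_c$, so that the load is at most $1/(1+\eta)$. Each of the $2T$ factors in (7) is multiplied by a number in $[1,1+\eta]$. The posterior law of $Z$ therefore changes by at most $2T\eta$ in total variation.

Take $\eta=\varepsilon/(4T)$ and run the perturbed sampler to accuracy $\varepsilon/2$. Then draw $\theta$ from the unperturbed law given the final completion. The result is within $\varepsilon$ of the posterior, after $O\{(T/\varepsilon)\log(T\log\Lambda/\varepsilon)\}$ sweeps. Queries take values in $[0,1]$, so $O(\varepsilon^{-2})$ independent runs estimate their first two moments within $O(\varepsilon)$.

For the marginal likelihood we use the reduction from counting to sampling of Jerrum *et al.* (1986). Filling in one missing value cannot raise the load. Indeed, no $n_c$ decreases, and the gap splits into gaps that touch disjoint subsets of its tables and reach no new cells.

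Choose a missing entry in some gap, and estimate the posterior probabilities of its values within $\varepsilon/(8dT)$. Fill in the value with the largest estimate, which is at least $1/d$, and call the resulting data $\mathcal D'$. The estimated probability is $P(\mathcal D')/P(\mathcal D)$, so we know this ratio within a factor $1\pm\varepsilon/(8T)$. After at most $T$ steps no gaps remain, and the marginal likelihood is a product of Dirichlet integrals. Allowing failure probability $1/(4T)$ at each step proves the counterpart of Theorem 2.

**Theorem 3.** *If $\kappa\le1$, then with probability at least $3/4$ one can approximate the posterior mean and variance of any query within $\varepsilon$, and the marginal likelihood within a factor $1+\varepsilon$. The numbers of sweeps, query evaluations and other operations are polynomial in the input size and $1/\varepsilon$.*

Sweeps and query evaluations take polynomial time on the instances of Theorem 2. Thus, unless NP = RP, the constant 1 in Theorem 3 cannot be increased.

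A small load does not require any case to be complete. Suppose the network has $n$ variables and uniform priors, and its moral graph has maximum degree $D\ge1$. Begin with any $m$ complete cases in which every cell occurs at least $\beta m$ times, where $\beta>0$. Delete each entry independently with probability

$$p\le\frac{\beta}{11(D+2)^2}.\tag{20}$$

Fix a family. In a given case, let $\zeta$ be the size of the gap that meets this family, or zero if there is none. Here we include the gaps discarded in Section 2.1. A family has at most $D+1$ members, and at most $(eD)^{s-1}$ connected sets of size $s$ contain a given vertex. Hence $P(\zeta=s)\le(D+1)(eD)^{s-1}p^s$ for $s\ge1$. Since $e^2Dp\le1/2$, it follows that $E(e^\zeta)\le1+2e(D+1)p$.

Let $\Sigma$ be the sum of $\zeta$ over the $m$ cases. Markov's inequality and (20) give

$$P\Big(\Sigma\ge\frac{\beta m}{D+2}\Big)\le\exp\Big\{-\frac{\beta m}{2(D+2)}\Big\}.$$

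A gap of size $s$ touches at most $(D+1)s$ tables. Outside the displayed event, every cell of the family therefore satisfies

$$w_c\le(D+1)\Sigma\le\beta m-\Sigma\le n_c.$$

A gap of size $s$ can be sampled by listing its at most $d^s$ assignments. Since $\beta\le1/d$, we have $eDpd<1/2$. For fixed $D$, the same count of connected sets then bounds the expected cost of a sweep by $O(nm)$. A union bound over families, together with Theorem 1, gives our last result.

**Proposition 4.** *Assume (20), and let $m\ge2(D+2)\beta^{-1}\log(n/\eta)$. With probability at least $1-\eta$ over the deletions, $\kappa\le1/2$. On this event, $O(\log(nm/\varepsilon))$ sweeps sample the posterior within total variation distance $\varepsilon$. For fixed $D$, their expected cost is $O(nm\log(nm/\varepsilon))$, whatever the treewidth.*

## 7 CONCLUSION

Network doubling treats two incomplete cases exactly. We have shown that the number of incomplete cases can grow in proportion to the observed counts, and we have found the largest constant of proportionality. There are three main findings.

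- Below load 1, the standard Gibbs sampler converges in logarithmically many sweeps, and missing data inflate every query variance by at most $(1+\kappa)/(1-\kappa)$.
- Up to and including load 1, approximating query means, query variances and marginal likelihoods reduces in polynomial time to ordinary inference.
- Under any larger bound on the load, these problems are NP-hard even when ordinary inference is easy.

The threshold concerns the worst case. The hard data sets fit their networks poorly, and data generated by the network may remain tractable at larger loads. The load is also a maximum over cells, so one rarely observed cell can make it large, and under uniform priors the results do not cover latent variables that are never observed. The threshold for well-specified data remains open, as does the corresponding question for continuous and hybrid networks.

**References**

F. Ascolani, H. Lavenant, and G. Zanella (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

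R. Bauerschmidt and T. Bodineau (2019). A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis* **276**: 2582–2588.

S. Bobkov and M. Ledoux (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis* **10**: 1028–1052.

J. Bochnak, M. Coste, and M.-F. Roy (1998). *Real Algebraic Geometry*. Berlin: Springer.

H. Brascamp and E. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* **22**: 366–389.

D. Chickering and D. Heckerman (1996). Efficient approximations for the marginal likelihood of incomplete data given a Bayesian network. In *Proceedings of UAI-96*. arXiv:1302.3567.

A. Dempster, N. Laird, and D. Rubin (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B* **39**: 1–38.

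A. Galanis, A. Kalavasis, and A. V. Kandiros (2024). On sampling from Ising models with spectral constraints. In *Proceedings of APPROX/RANDOM 2024*.

P. Hooper, Y. Abbasi-Yadkori, R. Greiner, and B. Hoehn (2009). Improved mean and variance approximations for belief net responses via network doubling. In *Proceedings of UAI-09*. arXiv:1205.2642.

M. Jerrum, L. Valiant, and V. Vazirani (1986). Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science* **43**: 169–188.

J. Liu, W. Wong, and A. Kong (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* **81**: 27–40.

K. Nakamura, M. Nishino, and N. Yasuda (2026). Variance computation for weighted model counting with knowledge compilation approach. In *Proceedings of AAAI-26*. arXiv:2601.03523.

M. Ramoni and P. Sebastiani (1997). Learning Bayesian networks from incomplete databases. In *Proceedings of UAI-97*. arXiv:1302.1565.

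A. Sly (2010). Computational transition at the uniqueness threshold. In *Proceedings of FOCS 2010*, 287–296.

D. Sontag and D. Roy (2011). Complexity of inference in latent Dirichlet allocation. In *Advances in Neural Information Processing Systems* **24**.

D. Spiegelhalter and S. Lauritzen (1990). Sequential updating of conditional probabilities on directed graphical structures. *Networks* **20**: 579–605.

M. Tanner and W. Wong (1987). The calculation of posterior distributions by data augmentation. *Journal of the American Statistical Association* **82**: 528–540.

T. Van Allen, A. Singh, R. Greiner, and P. Hooper (2008). Quantifying the uncertainty of a belief net response: Bayesian error-bars for belief net inference. *Artificial Intelligence* **172**: 483–513.

D. Weitz (2006). Counting independent sets up to the tree threshold. In *Proceedings of STOC 2006*, 140–149.

M. Yannakakis (1978). Node- and edge-deletion NP-complete problems. In *Proceedings of STOC 1978*, 253–264.
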